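# Link-Free and Distribution-Free Heterogeneous Sufficient Dimension Reduction at the Labeled Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical sufficient dimension reduction estimates a subspace at the root-$n$ rate without a correct link function or error distribution. We prove that this property can be retained when the data come from latent clusters, each with its own subspace, unknown inverse regression curve, and unknown error distribution. Under an identifiability condition that places no restriction on the angles between subspaces, we estimate all the $s$-sparse subspaces in $\mathbb R^p$ at the rate $\sqrt{s\log p/n}$. For $s\le p^{1-c}$, this is the minimax rate even when the labels are observed, the links are known, and the errors are Gaussian. The number of clusters is bounded but unknown, the clusters may overlap heavily, and no initial value is needed. The curves need only be Hölder continuous of some positive order. This requirement is sharp: for every non-Hölder modulus of continuity, the root-$n$ rate is attainable with labels and unattainable without them.

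## 1. Introduction

Sufficient dimension reduction (SDR) replaces a predictor $\mathbf X\in\mathbb R^p$ by a few linear combinations that carry its information about a response $Y$. Much of its value comes from being usable before a regression model has been chosen. Sliced inverse regression needs no link function (Li, 1991). Principal fitted components (PFC) remain root-$n$ consistent with misspecified fitting functions and non-normal errors (Cook & Forzani, 2008). In high dimensions, sparse versions attain the optimal rate $\sqrt{s\log p/n}$ (Tan et al., 2020; Lin et al., 2021; Zeng et al., 2024).

Yan et al. (2025) extended SDR to populations made of latent clusters with different subspaces. They introduced the mixture of PFC (mixPFC) model and observed that the response can distinguish clusters even when their subspaces coincide. For a penalized EM algorithm with $q$ fitting functions, they proved the rate $\sqrt{sq^3(\log n)^2\log p/n}$. Their theorem assumes two clusters, correct fitting functions, Gaussian errors with known isotropic covariance, a large signal, and a good initial value. They also state, without proof, that the robustness of PFC to misspecified fitting functions carries over to the mixture.

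That robustness is what would make heterogeneous SDR usable before modeling, and it is not automatic. A wrong model produces wrong posterior weights, which mix the subspaces. Estimating the curves nonparametrically does not settle the matter either, because the estimates converge slowly. We therefore ask whether the subspaces can be estimated at the rate available with labels when neither the curves nor the errors are modeled.

The closest results leave this open. Kitamura & Laage (2018) identify mixtures of non-parallel regressions with unknown errors, and their two-component estimator has nonparametric rates. Aragam & Yang (2023) prove uniform consistency in related models. Ma et al. (2021) allow unknown errors but require linear regressions. Sun et al. (2014) estimate the joint span of the directions in a mixture of linear classifiers. Teng et al. (2026) estimate class-specific indices with a common unknown link in fixed dimension, through a local analysis in which every label is recovered. In our setting, exact recovery of the labels is in general impossible.

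**Contributions.**

- **The labeled rate without labels.** We estimate every cluster-specific subspace at the rate $\sqrt{s\log p/n}$, and we recover the number of clusters and the subspace dimensions (Theorem 4.1). The curves, mixing proportions, covariances and error laws are unknown and may differ across clusters. The rate is optimal even for labeled Gaussian data (Theorem 4.2).
- **The exact smoothness requirement.** Root-$n$ estimation is possible if and only if the modulus of continuity is Hölder of some positive order (Theorem 4.3). In particular, the rate does not deteriorate below the usual smoothness threshold $1/4$.
- **Debiased labels.** The mixPFC likelihood is not robust to misspecification (Proposition 2.1). We replace posterior weights by operators that reproduce the true cluster indicator in expectation, up to an arbitrarily high power of a pilot error. The construction works even though the error variances need not be root-$n$ estimable.

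## 2. Link-Free Mixture of Inverse Regressions

Let $Y\in[0,1]$, and let $W\in\{1,\dots,K\}$ be latent. We observe $n$ independent copies of $(\mathbf X,Y)$ from
$$
\mathbf X=\mathbf m_W(Y)+\boldsymbol\epsilon_W,\qquad \Pr(W=w\mid Y=y)=\pi_w(y). \tag{1}
$$
The errors $\boldsymbol\epsilon_w$ are independent of $(Y,W)$, with mean zero and covariance $\boldsymbol\Delta_w$. Their laws are unknown and need not be symmetric or have densities. The targets are
$$
\mathcal S_w=\boldsymbol\Delta_w^{-1}\mathcal M_w,\qquad \mathcal M_w=\operatorname{span}\{\mathbf m_w(y)-\mathbf m_w(y'):y,y'\in[0,1]\},
$$
with dimensions $d_w$. For Gaussian errors, $\mathcal S_w$ is the central subspace within cluster $w$ (Cook & Forzani, 2008). In general, it is the subspace that sliced inverse regression would target if $W$ were observed.

The mixPFC model is the case $\mathbf m_w=\boldsymbol\mu_w+\boldsymbol\Gamma_w\mathbf f$ with known $\mathbf f$, constant $\pi_w$, and a common Gaussian error. Its likelihood can miss a subspace entirely even when $\mathbf f$ is nearly correct.

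**Proposition 2.1.** *Fit mixPFC by maximum likelihood with $K=p=2$, $f(y)=y$, $\boldsymbol\mu_w=0$ and $\boldsymbol\Delta=\mathbf I$, over $\|\boldsymbol\Gamma_w\|\le3$ and $\pi_1\in[0,1]$. For every $\eta>0$, there is a model (1) with the following properties. Its errors are $N(0,\mathbf I)$, and $\mathbf m_w(y)=\nu_w(y)\mathbf e_w$ with Lipschitz links satisfying $\operatorname{corr}(\nu_w(Y),f(Y))\ge1-\eta$. With probability tending to one, both fitted directions are within angle $\eta$ of $\mathbf e_1$.*

## 3. Debiased-Label Algorithm

For a direction $\mathbf u$, the scalar $Z=\mathbf u^T\mathbf X$ satisfies $Z=a_W(Y)+\xi_W$, where $a_w=\mathbf u^T\mathbf m_w$ and $\xi_w=\mathbf u^T\boldsymbol\epsilon_w$. Writing $\varphi_w(t)=\mathrm E e^{t\xi_w}$, we have
$$
F_y(t):=\mathrm E[e^{tZ}\mid Y=y]=\sum_{w=1}^K\pi_w(y)e^{ta_w(y)}\varphi_w(t). \tag{2}
$$
We regard $t\mapsto e^{tZ}$ as a random element of a Hilbert space of power series.

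Suppose pilot estimates $\widehat a_w$ have error $\rho$, and let $\widehat\varphi_w$ estimate $\varphi_w$. Define
$$
V_w(y)=\operatorname{span}\{t^le^{t\widehat a_w(y)}\widehat\varphi_w(t):0\le l<k\}.
$$
The *debiased label* $\Pi_w(y)$ is the operator that projects orthogonally onto $V_1(y)\oplus\dots\oplus V_K(y)$ and then keeps the $w$-th summand. Our aim is
$$
\mathrm E[\Pi_w(Y)e^{tZ}\mid Y,W]=1\{W=w\}\,\mathrm E[e^{tZ}\mid Y,W]+O(\rho^k). \tag{3}
$$
If $\rho$ is any negative power of $n$, a fixed $k$ makes the remainder $O(n^{-1/2})$.

Unbiased substitutes for labels are familiar from learning with label noise (Natarajan et al., 2013). Insensitivity to a pilot up to order $k$ is higher-order Neyman orthogonality (Waterman & Lindsay, 1996; Mackey et al., 2018), which Bonhomme et al. (2024) construct for a known conditional likelihood.

Here the likelihood is unknown, and $\varphi_w$ cannot in general be estimated to accuracy $n^{-1/2}$. Even for $K=1$, the error variance is not root-$n$ estimable below smoothness $1/4$ (Shen et al., 2020). The main step of our proof is that graded accuracy is both sufficient and attainable. The $l$-th Taylor coefficient of $\varphi_w/\widehat\varphi_w$ only has to be $O(\rho^{l\wedge k})$, and $k-1$ linear least squares corrections achieve this.

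**Algorithm 1** (the constants and details are in Appendices A and C).

1. **Screen.** On half of the sample, search a net of sparse directions for $\mathbf u$ such that $(\mathbf u^T\mathbf X,Y)$ is close in law to one of finitely many identifiable reference models. Keep the matches with the most clusters.
2. **Debias.** For directions $\mathbf v$ near $\mathbf u$, use (3) to estimate means and variances of $\mathbf v^T\mathbf X$ within clusters and slices of $Y$. Take medians over blocks of data.
3. **Solve.** From these scalar estimates, obtain the residuals of the within-cluster inverse regression equations $\boldsymbol\Sigma_w\mathbf B_w=\mathbf U_w$. Solve the equations by iterative hard thresholding.
4. **Reduce.** Let $\widehat{\mathcal S}_w$ be spanned by the left singular vectors of $\widehat{\mathbf B}_w$ whose singular values exceed a fixed threshold. Return the match with the largest total dimension.

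## 4. Theory

### 4.1. Preliminary

For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. We write $\mathbf P_{\mathcal S}$ for the projection onto $\mathcal S$, $|J|$ for the length of an interval, and $\operatorname{osc}_Jg=\sup_Jg-\inf_Jg$. The loss is
$$
\ell=\min_\sigma\max_w\|\mathbf P_{\widehat{\mathcal S}_{\sigma(w)}}-\mathbf P_{\mathcal S_w}\|,
$$
where $\sigma$ ranges over permutations. We set $\ell=1$ if $\widehat K\ne K$.

Fix an integer $\bar K$, numbers $M\ge1$ and $\alpha,\delta\in(0,1]$, and a continuous function $\kappa:(0,1]\to(0,\infty)$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on these quantities. The estimator uses them, the sparsity bounds $s,s_0\ge1$ below, and the confidence level. Throughout, $p\ge2$.

### 4.2. Main Results

We impose the following conditions for every $w$.

**(C1)** $K\le\bar K$, the density of $Y$ lies in $[1/M,M]$, $\pi_w(y)\ge1/M$, and $\|\mathbf m_w(y)\|\le M$.

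**(C2)** $\|\mathbf m_w(y)-\mathbf m_w(y')\|\vee|\pi_w(y)-\pi_w(y')|\le M|y-y'|^\alpha$.

**(C3)** $\boldsymbol\Delta_w\succeq\mathbf I/M$, and $\mathrm E\exp(|\mathbf v^T\boldsymbol\epsilon_w|/M)\le2$ for all unit $\mathbf v$.

**(C4)** $\mathcal S_w$ is supported on at most $s$ coordinates, which may depend on $w$.

**(C5)** There are an unknown $s_0$-sparse unit vector $\mathbf u_*$ and an unknown closed interval $I\subset[0,1]$ with $|I|\ge\delta$ such that

- (a) $|\mathbf u_*^T(\mathbf m_w-\mathbf m_v)|\ge\delta$ on $I$ for all $v\ne w$;
- (b) $\operatorname{osc}_J\mathbf u_*^T(\mathbf m_w-\mathbf m_v)\ge\kappa(|J|)$ for all $v\ne w$ and all nondegenerate intervals $J\subset I$;
- (c) $\operatorname{osc}_I\mathbf b^T\mathbf m_w\ge\delta$ for all unit $\mathbf b\in\mathcal M_w$.

Condition (C5) says that on some range of responses the projected curves neither meet nor run parallel, and each curve explores its subspace. The constant $\delta$ may be arbitrarily small relative to the noise, and the subspaces may coincide. Part (b) is a version of the non-parallel condition of Kitamura & Laage (2018).

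None of the three parts can be deleted, as two examples with equal proportions show.

- Put $x=y-1/2$, $\mathbf m_1=x_+\mathbf e_1+x_-\mathbf e_2$ and $\mathbf m_2=x_+\mathbf e_3+x_-\mathbf e_4$, with $N(0,\mathbf I)$ errors. Exchanging $\mathbf e_2$ and $\mathbf e_4$ changes the subspaces but not the law of the data. Parts (b) and (c) hold on $[0,1]$, while (a) and (b) hold on $[3/4,1]$.
- Take the curves $y\mathbf e_1\pm\mathbf g$, with error equal to $N(0,\mathbf I)$ plus an independent random sign times $\mathbf g'$. Exchanging $\mathbf g=\mathbf e_1$ and $\mathbf g'=\mathbf e_1+\mathbf e_2$ changes the subspaces but not the law. Only (b) fails.

**Theorem 4.1.** *Assume (C1)–(C5). Let $\beta\in(0,1/2]$ and $n\ge C(s+s_0)\log(p/\beta)$. With probability at least $1-\beta$, Algorithm 1 returns $\widehat K=K$ and, after relabeling, $\dim\widehat{\mathcal S}_w=d_w$ for all $w$ and*
$$
\max_w\|\mathbf P_{\widehat{\mathcal S}_w}-\mathbf P_{\mathcal S_w}\|\le C\sqrt{\frac{s\log(p/\beta)}{n}}.
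$$

The smoothness $\alpha$ enters only through the constant. The sparsity $s_0$ of the separating direction enters only through the sample size requirement.

For the next two theorems, assume $M\ge5\bar K$ and $\kappa(x)\le x/15$, so that the model class contains our examples.

**Theorem 4.2.** *Let $2\le s\le p$ and $K\le\bar K$. Suppose the labels are observed, the errors are $N(0,\mathbf I)$, and $\mathbf m_w(y)=(1+y)\boldsymbol\Gamma_w$. For every estimator there is such a model satisfying (C1)–(C5) under which*
$$
\Pr\Big\{\ell\ge c\big(1\wedge\sqrt{s\log(ep/s)/n}\big)\Big\}\ge c.
$$

Thus Theorem 4.1 is rate optimal when $s\le p^{1-c}$. The next theorem identifies the smoothness at which missing labels begin to affect the rate.

**Theorem 4.3.** *Let $\bar K\ge2$ and $p=s=2$. Let $\omega$ be continuous, nondecreasing and concave on $[0,1]$, with $\omega(0)=0$ and $\omega(1)=1$. Let $\Theta_\omega$ be the class defined by (C1)–(C5) with $\omega(|y-y'|)$ in place of $|y-y'|^\alpha$. The following are equivalent.*

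1. *There are estimators and $A<\infty$ with $\limsup_n\sup_{\Theta_\omega}\Pr(\ell>A/\sqrt n)\le1/4$.*
2. *There are $\alpha>0$ and $C<\infty$ with $\omega(h)\le Ch^\alpha$ for all $h$.*

*If the labels are observed, statement 1 holds for every $\omega$.*

Finally, (C5) holds for mixPFC with polynomial or other analytic fitting functions.

**Proposition 4.4.** *Assume (C1)–(C4), $\boldsymbol\Delta_w=\boldsymbol\Delta$ and $\mathbf m_w=\boldsymbol\mu_w+\boldsymbol\Gamma_w\mathbf f$, where $\mathbf f$ is real analytic on $[0,1]$ and $1,f_1,\dots,f_q$ are linearly independent. Suppose that $\|\boldsymbol\Gamma_w-\boldsymbol\Gamma_v\|$ for $w\ne v$, and all nonzero singular values of each $\boldsymbol\Gamma_w$, are at least $c_*>0$. Then (C5) holds with $s_0=Ks$ and with $\delta,\kappa$ depending only on $\mathbf f,c_*,M,\bar K$.*

In this case Theorem 4.1 removes the factor $\log n$ from the rate of Yan et al. (2025). It also dispenses with their assumptions of two clusters, known $\mathbf f$, known covariance, normality, large signal and good initialization. Their result concerns EM and covers fixed or discrete responses, which ours does not.

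## 5. Discussion

Heterogeneous SDR can have the robustness of classical SDR at the same rate. Overlapping clusters need not be classified correctly, because inverse regression uses only a few within-cluster moments and these can be debiased to any order.

The result is statistical. Its constants and reference models come from compactness and are not explicit, and the constants may be much larger than those for labeled data. Algorithm 1 screens at most $(Cp)^{s_0}$ directions. It then makes $O(p\log(p/\beta)\log^2n)$ calls to a scalar routine that does not involve $p$. We do not claim that it is practical as stated. Efficient screening for large $s_0$, sharp dependence on $K$ and $\delta$, and discrete responses remain open.

---

Appendix A derives Theorem 4.1 from two lemmas on scalar mixtures, which are proved in Appendices B and C. Appendix D proves Theorems 4.2 and 4.3, and Appendix E proves the propositions.

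## A. Proof of Theorem 4.1

### A.1. Scalar models and two key lemmas

Let $\mathcal B$ be the class of scalar models $\theta$ of the form $Z=a_W(Y)+\xi_W$, with errors independent of $(Y,W)$, in which $K$, $Y$ and $\pi_w$ satisfy (C1)–(C2) and
$$
|a_w|\le2M,\quad |a_w(y)-a_w(y')|\le2M|y-y'|^\alpha,\quad \mathrm E\xi_w=0,\quad \mathrm Ee^{|\xi_w|/(2M)}\le2.
$$
For $\|\mathbf v\|\le2$, the projection $Z=\mathbf v^T\mathbf X$ defines a model $\theta_{\mathbf v}\in\mathcal B$.

Give $K$ the discrete topology, the functions the uniform topology, and the laws of $Y$ and $\xi_w$ the weak topology. By the Arzelà–Ascoli and Prokhorov theorems, $\mathcal B$ is compact and metrizable. The law $P_\theta$ of $(Z,Y)$ is continuous in $\theta$ for the metric
$$
D(P,Q)=\Big(\int\Big|\int e^{i\mathbf t^T\mathbf x}\,d(P-Q)(\mathbf x)\Big|^2dN(0,\mathbf I_2)(\mathbf t)\Big)^{1/2}.
$$

Put $r_0=1/(24M)$. Each $\varphi_w$ is holomorphic and bounded by $2$ on $|t|<1/(2M)$. Schwarz's lemma gives $|\varphi_w-1|\le1/2$ on $|t|\le2r_0$. Convergence in $\mathcal B$ implies uniform convergence of $\varphi_w$ on this disc.

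A *reference* is a pair $(\theta^\circ,I)$, with $\theta^\circ\in\mathcal B$ and $I\subset[0,1]$ a closed interval of length at least $\delta$, such that
$$
a^\circ_{w+1}-a^\circ_w\ge\delta\ \text{ on }I,\qquad \operatorname{osc}_J(a^\circ_w-a^\circ_v)\ge\kappa(|J|)\quad(v\ne w,\ J\subset I).
$$
These conditions are closed, so the set $\mathcal G$ of references is compact. We call $\theta$ *$\eta$-close* to $(\theta^\circ,I)$ if $K(\theta)=K(\theta^\circ)$ and, for every $w$,
$$
\sup_I|a_w-a_w^\circ|\ \vee\ \sup_I|\pi_w-\pi_w^\circ|\ \vee\sup_{|t|\le2r_0}|\varphi_w-\varphi_w^\circ|\le\eta.
$$
Let $\gamma=\frac13(\delta/(4M))^{1/\alpha}$.

**Lemma A.1 (global identification).** *For every $(\theta^\circ,I)\in\mathcal G$ and $\eta>0$, there is $\zeta>0$ with the following property. If $\theta\in\mathcal B$, $K(\theta)\le K(\theta^\circ)$ and $D(P_\theta,P_{\theta^\circ})\le\zeta$, then a relabeling of $\theta$ is $\eta$-close to $(\theta^\circ,I)$.*

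**Lemma A.2 (local root-$n$ estimation).** *For every $(\theta^\circ,I)\in\mathcal G$, there are constants $\eta\in(0,\delta/2)$, $C$ and $n_0$, intervals $J_1,\dots,J_H\subset I$, and an estimator, all depending only on the reference, such that the following hold.*

1. *Each $J_j$ has length in $(0,\gamma]$, and every point of $I$ is within $\gamma$ of the center of some $J_j$.*
2. *Given $n\ge n_0$ observations of $(Z,Y)$ from any $\eta$-close $\theta\in\mathcal B$, with probability at least $0.9$ the estimator recovers all of*
$$
\mathrm E[Z\mid W=w,Y\in J_j],\qquad \operatorname{var}(Z\mid W=w,Y\in J_j)
$$
*to within $C/\sqrt n$.*

### A.2. Screening

For $g=(\theta^\circ,I^\circ)\in\mathcal G$, take $\eta_g$ from Lemma A.2 and then $\zeta_g$ from Lemma A.1. Consider the references $(\theta,I)$ such that $K(\theta)=K(\theta^\circ)$, $D(P_\theta,P_{\theta^\circ})<\zeta_g/4$, and the endpoints of $I$ are at distance less than $\gamma$ from those of $I^\circ$. They form an open neighborhood of $g$.

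Choose a finite set $\mathcal G_0$ whose neighborhoods cover $\mathcal G$. It depends only on the fixed constants, so the constants in Lemma A.2 are uniform over it. Put
$$
\zeta=\min_{g\in\mathcal G_0}\zeta_g,\qquad \tau=\tfrac12\wedge\frac{\zeta}{16M}.
$$

Write $P_{\mathbf v}=P_{\theta_{\mathbf v}}$. Conditions (C1) and (C3) give $\boldsymbol\Delta_w\preceq2M^2\mathbf I$ and $\mathrm E\mathbf X\mathbf X^T\preceq3M^2\mathbf I$. Hence $D(P_{\mathbf v},P_{\mathbf v'})\le2M\|\mathbf v-\mathbf v'\|$.

Let $\mathcal U$ be a $\tau$-net of the $s_0$-sparse unit vectors with $|\mathcal U|\le(3p/\tau)^{s_0}$. Let $\widehat P_{\mathbf u}$ be the empirical law of $(\mathbf u^T\mathbf X,Y)$ on the first $n'=\lfloor n/2\rfloor$ observations. We have $\mathrm ED(\widehat P_{\mathbf u},P_{\mathbf u})^2\le1/n'$, and changing one observation changes this distance by at most $2/n'$. By McDiarmid's inequality and the sample size condition, with probability at least $1-\beta/2$,
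$$
\max_{\mathbf u\in\mathcal U}D(\widehat P_{\mathbf u},P_{\mathbf u})\le\zeta/8.
$$
We condition on a first half-sample for which this holds.

Accept $(\mathbf u,g)\in\mathcal U\times\mathcal G_0$ if $D(\widehat P_{\mathbf u},P_{\theta^\circ})\le\zeta_g/2$. After ordering the labels, (C5) gives $(\theta_{\mathbf u_*},I)\in\mathcal G$. Let $g_*\in\mathcal G_0$ be a reference whose neighborhood contains it. Then $g_*$ has $K$ clusters and is accepted together with the net point nearest to $\mathbf u_*$.

Now let $(\mathbf u,g)$ be any accepted pair with $K(\theta^\circ)\ge K$. If $\|\mathbf v-\mathbf u\|\le2\tau$, then
$$
D(P_{\mathbf v},P_{\theta^\circ})\le\zeta/4+\zeta/8+\zeta_g/2<\zeta_g.
$$
By Lemma A.1, $K(\theta^\circ)=K$ and a relabeling of $\theta_{\mathbf v}$ is $\eta_g$-close to $g$.

The relabeling is the same for all these $\mathbf v$. Indeed, since $\eta_g<\delta/2$, it is the ordering of the distinct numbers $\mathbf v^T\mathbf m_w(y)$ at a fixed $y\in I^\circ$, and these numbers are continuous in $\mathbf v$.

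Let $\widehat K$ be the largest number of clusters in an accepted reference. We have shown that $\widehat K=K$. For each accepted $g$ with $\widehat K$ clusters, keep one accepted $\mathbf u$ and call the pair a *candidate*. There are boundedly many candidates, and one of them uses $g_*$.

### A.3. From scalar moments to sparse equations

Fix a candidate, its intervals $J_j$, and a cluster $w$. Define
$$
\boldsymbol\mu_{jw}=\mathrm E[\mathbf X\mid W=w,Y\in J_j],\qquad \boldsymbol\Sigma_w=\operatorname{cov}(\mathbf X\mid W=w,Y\in J_1).
$$
Let $\mathbf U_w$ have columns $\boldsymbol\mu_{jw}-\boldsymbol\mu_{1w}$, and put $\mathbf B_w=\boldsymbol\Sigma_w^{-1}\mathbf U_w$.

We have $\mathbf I/M\preceq\boldsymbol\Sigma_w\preceq3M^2\mathbf I$. The columns of $\mathbf U_w$ and of $\boldsymbol\Sigma_w-\boldsymbol\Delta_w$ lie in $\mathcal M_w$. Therefore $\boldsymbol\Sigma_w\mathcal S_w\subset\mathcal M_w$, with equality by dimension. It follows that the columns of $\mathbf B_w$ lie in $\mathcal S_w$. They are $s$-sparse and have norm at most $R=2M^2$.

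For $\|\mathbf v-\mathbf u\|\le2\tau$, Lemma A.2 estimates $\mu_j(\mathbf v)=\mathbf v^T\boldsymbol\mu_{jw}$ and $V(\mathbf v)=\mathbf v^T\boldsymbol\Sigma_w\mathbf v$. We boost its confidence by the median device of Nemirovsky & Yudin (1983). Split a batch of size $m\ge n_0N$ into $N$ blocks and take the median of the block estimates. By Hoeffding's inequality, its error is $O(\sqrt{N/m})$ except with probability $e^{-N/4}$.

For $\|\mathbf z\|,\|\mathbf z'\|\le1$,
$$
\tau\,\mathbf z^T\boldsymbol\mu_{jw}=\mu_j(\mathbf u+\tau\mathbf z)-\mu_j(\mathbf u),
$$
$$
2\tau^2\,\mathbf z^T\boldsymbol\Sigma_w\mathbf z'=V(\mathbf u+\tau\mathbf z+\tau\mathbf z')-V(\mathbf u+\tau\mathbf z)-V(\mathbf u+\tau\mathbf z')+V(\mathbf u).
$$
Fix a column $\mathbf h$ of $\mathbf U_w$ and a vector $\mathbf b$ with $\|\mathbf b\|\le R$ that is independent of the batch. Taking $\mathbf z=\mathbf e_1,\dots,\mathbf e_p$ and $\mathbf z'=\mathbf b/R$ gives an estimate $\widehat{\mathbf r}$ with
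$$
\|\widehat{\mathbf r}-(\boldsymbol\Sigma_w\mathbf b-\mathbf h)\|_\infty\lesssim\sqrt{N/m}, \tag{4}
$$
except with probability $Cpe^{-N/4}$.

We solve for $\mathbf b_*=\boldsymbol\Sigma_w^{-1}\mathbf h$ by hard thresholding with estimated gradients, as in Jain et al. (2014) and Liu et al. (2019). Form $\mathbf x=\mathbf b-\widehat{\mathbf r}/(3M^2)$. Keep the set $A$ of its $s'$ largest coordinates in absolute value, or all coordinates if $s'\ge p$. Project the result onto the ball of radius $R$ to obtain $\mathbf b^+$.

Let $A_*=\operatorname{supp}\mathbf b_*$ and $S=A\cup A_*$. By the choice of $A$,
$$
\|\mathbf x_{A_*\setminus A}\|^2\le\frac{s}{s'-s}\|\mathbf x_{A\setminus A_*}\|^2\le\frac{s}{s'-s}\|(\mathbf x-\mathbf b_*)_S\|^2.
$$
Hence $\|\mathbf b^+-\mathbf b_*\|\le(1+\sqrt{s/(s'-s)})\|(\mathbf x-\mathbf b_*)_S\|$. Also $\|\mathbf I-\boldsymbol\Sigma_w/(3M^2)\|\le1-1/(3M^3)$. Take $s'$ to be a large constant multiple of $s$. Then on the event (4), for a constant $\lambda\in(0,1)$,
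$$
\|\mathbf b^+-\mathbf b_*\|\le\lambda\|\mathbf b-\mathbf b_*\|+C\sqrt{sN/m}. \tag{5}
$$

Put $L=\log(p/\beta)$, $\varepsilon=\sqrt{sL/n}$ and $T=\lceil\log\varepsilon/\log\lambda\rceil$. The sample size condition makes $\varepsilon$ as small as needed. Start from zero and run steps indexed by $i=T,T-1,\dots,1$. Step $i$ uses a fresh batch of size $m_i=\lfloor cn\lambda^i\rfloor$ and $N_i=\lceil CiL\rceil$ blocks.

The batches fit in the second half-sample, and $m_i/N_i\gtrsim\varepsilon^{-1}/\log(1/\varepsilon)$, which exceeds $n_0$ for small $\varepsilon$. By (5), the final error is at most
$$
\lambda^TR+C\varepsilon\sum_{i\ge1}\lambda^{i-1}\sqrt{i\lambda^{-i}}\lesssim\varepsilon.
$$
The failure probabilities, summed over steps, columns, clusters and candidates, total at most $\beta/2$. On the remaining event, for every candidate,
$$
\max_w\|\widehat{\mathbf B}_w-\mathbf B_w\|\lesssim\varepsilon. \tag{6}
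$$

### A.4. Recovering the subspaces

Consider the candidate that uses $g_*$. For each $y\in I$, some $J_j$ lies entirely within $3\gamma$ of $y$. Thus $\|\boldsymbol\mu_{jw}-\mathbf m_w(y)\|\le\delta/4$.

By (C5)(c), for each unit $\mathbf b\in\mathcal M_w$, two of the numbers $\mathbf b^T\boldsymbol\mu_{jw}$ differ by at least $\delta/2$. Hence $\|\mathbf U_w^T\mathbf b\|\ge\delta/4$. For this candidate, $\mathbf B_w$ therefore has $d_w$ singular values that are at least $2c_0$, where $c_0=\delta/(24M^2)$.

For any candidate, let $\widehat{\mathbf V}_w$ contain the left singular vectors of $\widehat{\mathbf B}_w$ whose singular values exceed $c_0$, and let $\widehat d_w$ be their number. By (6) and Weyl's inequality, $\widehat d_w\le d_w$ for every candidate, with equality for the one using $g_*$. Any candidate maximizing $\sum_w\widehat d_w$ thus has $\widehat d_w=d_w$ for all $w$. For that candidate,
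$$
\|\mathbf P_{\widehat{\mathcal S}_w}-\mathbf P_{\mathcal S_w}\|=\|(\mathbf I-\mathbf P_{\mathcal S_w})\widehat{\mathbf V}_w\|\le c_0^{-1}\|(\mathbf I-\mathbf P_{\mathcal S_w})\widehat{\mathbf B}_w\|\lesssim\varepsilon.\qquad\square
$$

## B. Proof of Lemma A.1

We work in the field of meromorphic germs at $t=0$. For a subgroup $\Lambda\subset\mathbb R$, let $\mathbb F_\Lambda$ be the subfield generated by the constants, $t$, and the functions $e^{\lambda t}$ with $\lambda\in\Lambda$.

**Lemma B.1.** *For germs $\phi_1,\dots,\phi_N$, there is a countable subgroup $\Lambda_0\subset\mathbb R$ with the following property. Let $\Lambda\supset\Lambda_0$ be a subgroup, let $c_1,\dots,c_m$ lie in distinct cosets of $\Lambda$, and let $g_1,\dots,g_m$ lie in the $\mathbb F_\Lambda$-span of the $\phi_j$. If $\sum_ie^{c_it}g_i=0$, then every $g_i=0$.*

*Proof.* Choose from the $\phi_j$ a basis of their $\mathbb F_{\mathbb R}$-span. The coordinates of the other $\phi_j$ involve finitely many exponentials. Let $\Lambda_0$ be generated by their exponents.

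The coordinates $h_{ij}$ of $g_i$ in this basis then belong to $\mathbb F_\Lambda$, and $\sum_ie^{c_it}h_{ij}=0$ for each $j$. After clearing denominators, each $h_{ij}$ is a finite linear combination of functions $t^le^{\lambda t}$ with $\lambda\in\Lambda$. The functions $t^le^{ct}$ are linearly independent and the cosets are disjoint. Hence every $h_{ij}=0$. $\square$

Given a reference, call $y\in I$ *$\Lambda$-generic* if $a^\circ_w(y)-a^\circ_v(y)\notin\Lambda$ for all $w\ne v$. Each level set of $a_w^\circ-a_v^\circ$ is closed and contains no subinterval of $I$. By Baire's theorem, the $\Lambda$-generic points are dense in $I$ whenever $\Lambda$ is countable.

*Proof of Lemma A.1.* First suppose $P_\theta=P_{\theta^\circ}$. By continuity, the functions (2) satisfy $F_y=F_y^\circ$ for every $y$. Apply Lemma B.1 to all the $\varphi_w$ and $\varphi_w^\circ$, and take a $\Lambda_0$-generic $y$. Group the terms of $F_y-F^\circ_y$ by the cosets of the exponents $a_v(y)$ and $a_w^\circ(y)$. Each group sums to zero.

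The terms of $F_y^\circ$ are nonzero and occupy $K(\theta^\circ)$ different cosets. Each of these cosets must also contain a term of $F_y$. Since $K(\theta)\le K(\theta^\circ)$, the two numbers are equal and the terms match in pairs:
$$
\pi_v(y)e^{ta_v(y)}\varphi_v(t)=\pi^\circ_w(y)e^{ta^\circ_w(y)}\varphi^\circ_w(t).
$$
The values at zero identify the weights. The derivatives at zero identify the means, because the errors are centered. It follows that $\varphi_v=\varphi_w^\circ$.

By density, the multisets $\{a_v(y)\}$ and $\{a_w^\circ(y)\}$ agree throughout $I$. The curves $a_v$ therefore never meet on $I$, so the matching does not depend on $y$. After one relabeling, $\theta$ is $0$-close to the reference.

If the lemma failed, there would be models $\theta_i$ with $K(\theta_i)\le K(\theta^\circ)$ and $D(P_{\theta_i},P_{\theta^\circ})\to0$, none having an $\eta$-close relabeling. A subsequence converges in $\mathcal B$, and its limit has a $0$-close relabeling. This is a contradiction. $\square$

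## C. Proof of Lemma A.2

Fix the reference. Constants in this appendix may depend on it. Put
$$
k_*=\lceil1+1/\alpha\rceil\ge2,\qquad \rho=n^{-1/(2k_*)}.
$$

### C.1. A stability estimate

For $0<r\le r_0$, let $\mathcal H$ be the Hilbert space of real power series $g=\sum_lg_lt^l$ with finite norm
$$
\|g\|^2=\sum_{l\ge0}(1+l^2)r^{2l}g_l^2.
$$
This is the first-order Sobolev norm on the circle $|t|=r$, so $\|gh\|\lesssim\|g\|\|h\|$. Cauchy's estimates give $\|g\|\lesssim\sup_{|t|\le2r}|g|$. In particular, uniformly over $\mathcal B$,
$$
\|\varphi_w\|+\|1/\varphi_w\|+\mathrm E[\|e^{tZ}\|^2\mid Y,W]\lesssim1.
$$
Write $g=g_{<k}+g_{\ge k}$ for the split at degree $k$, and let $\mathcal H_k=\{g:g_{<k}=0\}$.

**Lemma C.1.** *There are $r\le r_0$ and distinct interior points $y_1,\dots,y_H$ of $I$, with every point of $I$ within $\gamma$ of one of them, such that the following hold for $e_{jw}=e^{ta_w^\circ(y_j)}\varphi_w^\circ$.*

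1. *For each $j$, the functions $t^le_{jw}$, with $l<k_*$ and $w\le K$, are linearly independent.*
2. *Let $2\le k\le k_*$, and let $Q_{kj}$ project onto the orthogonal complement of $\operatorname{span}\{t^le_{jw}:l<k,\ w\le K\}$. The operator*
$$
A_k:\mathcal H_k^K\to\mathcal H^H,\qquad (A_kg)_j=Q_{kj}\sum_w\pi_w^\circ(y_j)e_{jw}g_w,
$$
*satisfies $\|A_kg\|\ge c\|g\|$.*

*Proof.* Apply Lemma B.1 to $1,\varphi_1^\circ,\dots,\varphi_K^\circ$. By that lemma, statement 1 holds at every $\Lambda_0$-generic point.

As $y$ ranges over the interior $\Lambda_0$-generic points, the rows $(\pi_w^\circ(y)e^{ta_w^\circ(y)})_w$ span $\mathbb F_{\mathbb R}^K$. Otherwise they would all annihilate a nonzero vector. Its entries would lie in $\mathbb F_{\Lambda'}$ for some countable $\Lambda'\supset\Lambda_0$, contradicting Lemma B.1 at a $\Lambda'$-generic point.

Choose $y_1,\dots,y_K$ with independent rows. Let $\Lambda$ be generated by $\Lambda_0$ and the numbers $a^\circ_w(y_j)$ for $j,w\le K$. Choose a new $\Lambda$-generic point $y_{K+1}$. Add further $\Lambda_0$-generic points to obtain the required spacing.

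The matrix $E(t)=(\pi_w^\circ(y_j)e_{jw}(t))_{j,w\le K}$ is holomorphic, and its determinant is not identically zero. (Kitamura & Laage, 2018, invert such a system for $K=2$.) Choose $r$ so that the determinant has no zero on $|t|=r$. Then $E^{-1}$ is smooth on that circle, so $\|g\|\lesssim\|Eg\|$. The first $K$ components of $A_k$ differ from $E$ by a bounded finite-rank operator $R_k$. Hence
$$
\|g\|\lesssim\|A_kg\|+\|R_kg\|. \tag{7}
$$

Next we show that $A_k$ is injective. If $A_kg=0$, there are polynomials $p_{jw}$ of degree less than $k$ such that
$$
\sum_w\pi_w^\circ(y_j)e^{ta_w^\circ(y_j)}\varphi_w^\circ\,(g_w-p_{jw})=0\qquad\text{for all }j.
$$
By Cramer's rule, the first $K$ equations place each $\varphi_w^\circ g_w$ in the $\mathbb F_\Lambda$-span of $\varphi_1^\circ,\dots,\varphi_K^\circ$. Lemma B.1 then applies to equation $K+1$ and gives $g_w=p_{K+1,w}$. Since $g_w\in\mathcal H_k$, we obtain $g_w=0$.

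Finally, suppose $\|g^{(i)}\|=1$ and $A_kg^{(i)}\to0$. Along a subsequence, $R_kg^{(i)}$ converges. By (7), that subsequence is Cauchy, and its limit is a unit vector in the kernel of $A_k$. This contradiction proves statement 2. $\square$

Fix a small $\eta<\delta/2$. Its required size is determined below from the constants of Lemma C.1. Then choose disjoint intervals $J_j\subset I$, centered at $y_j$ and of length at most $\gamma$, on which all $a_w^\circ$ and $\pi_w^\circ$ vary by at most $\eta$.

Split the sample into $k_*+1$ parts of size $\lfloor n/(k_*+1)\rfloor$, one for each stage below. The argument uses Chebyshev's inequality a bounded number of times, conditionally on earlier stages. We take the constants large enough that all these events hold with total probability at least $0.9$, and we work on their intersection. If a step is undefined, the estimator returns zero.

### C.2. The pilot

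For $x=(g,b,c)\in\mathcal H_2^K\times\mathbb R^{HK}\times\mathbb R^{HK}$, define the smooth map
$$
\Phi(x)_j=\sum_w(\pi_w^\circ(y_j)+c_{jw})\,e^{tb_{jw}}e_{jw}(1+g_w).
$$
Its derivative at zero is
$$
(\Phi'(0)x)_j=\sum_we_{jw}\{c_{jw}+\pi_w^\circ(y_j)(b_{jw}t+g_w)\}.
$$
Applying the projections $Q_{2j}$ gives $A_2g$, so $\|g\|\lesssim\|\Phi'(0)x\|$. Statement 1 of Lemma C.1 then bounds $b$ and $c$ in the same way. Thus $\Phi'(0)$ is bounded below and has a bounded left inverse $\mathsf L$.

The inverse function theorem, applied to $\mathsf L\Phi$, gives a Lipschitz map $\Phi^-$ on a neighborhood of $\Phi(0)$ such that $\Phi^-(\Phi(x))=x$ for all small $x$.

For any choice of points $y_j'\in J_j$, we have $(F_{y_j'})_j=\Phi(x)$ with
$$
g_w=\varphi_w/\varphi_w^\circ-1,\qquad b_{jw}=a_w(y_j')-a_w^\circ(y_j),\qquad c_{jw}=\pi_w(y_j')-\pi_w^\circ(y_j).
$$
Here $g_w\in\mathcal H_2$ because both errors are centered. Moreover $\|x\|\le C\eta$ with $C$ independent of $\eta$. We take $\eta$ small enough that these points lie well inside the neighborhood of inversion.

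Partition $[0,1]$ into equal bins of width $h\asymp n^{-1/(2+2\alpha)}$. Let $\widehat F_y$ be the average of $e^{tZ_i}$ over the bin containing $y$. The variances of the empirical means of $1\{Y\in\text{bin}\}e^{tZ}$, summed over all bins, are $O(1/n)$. The same holds for the bin frequencies. All these means therefore have error $O(n^{-1/2})$ simultaneously. Each bin has probability $\gtrsim h$, so
$$
\sup_y\|\widehat F_y-F_y\|\lesssim h^\alpha+\frac1{h\sqrt n}\lesssim n^{-\alpha/(2+2\alpha)}\le\rho.
$$

Apply $\Phi^-$ to $(\widehat F_{y_j})_j$, and use its $g$-component to define $\widehat\varphi_w=\varphi_w^\circ(1+g_w)$. For $y\in J_j$, replace the $j$-th input by $\widehat F_y$ and read off $\widehat a_w(y)$ and $\widehat\pi_w(y)$. Uniformly on $\bigcup_jJ_j$,
$$
\|\widehat\varphi_w-\varphi_w\|+|\widehat a_w-a_w|+|\widehat\pi_w-\pi_w|\lesssim\rho. \tag{8}
$$
The functions $\widehat a_w$ and $\widehat\pi_w$ stay fixed from now on.

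### C.3. Graded correction of the error laws

Write $\psi_w=\varphi_w/\widehat\varphi_w=\sum_l\psi_{w,l}t^l$. We say that $\widehat\varphi$ has *grade $k$* if, for every $w$,
$$
\psi_{w,0}=1,\qquad |\psi_{w,l}|\lesssim\rho^l\quad(l<k),\qquad \|(\psi_w)_{\ge k}\|\lesssim\rho^k. \tag{9}
$$
The pilot has grade $1$. Any grade implies all lower grades and $\|\widehat\varphi_w-\varphi_w\|\lesssim\rho$. For large $n$, the reciprocals used below exist in $\mathcal H$ by a Neumann series.

Suppose $\widehat\varphi$ has grade $k-1$, where $2\le k\le k_*$. Put
$$
\widehat e_w(y)=e^{t\widehat a_w(y)}\widehat\varphi_w,\qquad \chi_w(y)=e^{t(a_w(y)-\widehat a_w(y))}\psi_w,
$$
so that $e^{ta_w(y)}\varphi_w=\widehat e_w(y)\chi_w(y)$. We claim that
$$
\|\chi_w(y)_{\ge k}-(\psi_w)_{\ge k}\|\lesssim\rho^k. \tag{10}
$$
To see this, let $d=a_w(y)-\widehat a_w(y)=O(\rho)$. The difference in (10) equals
$$
\sum_{l<k}\psi_{w,l}\,(t^le^{td})_{\ge k}+(e^{td}-1)(\psi_w)_{\ge k}.
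$$
The $l$-th summand is $O(\rho^l\rho^{k-l})$, and the last term is $O(\rho\cdot\rho^{k-1})$. This proves (10).

Let $\widehat Q(y)$ project onto the orthogonal complement of $\operatorname{span}\{t^l\widehat e_w(y):l<k,\ w\le K\}$. On a fresh part of the sample, let $\operatorname{avg}_j$ denote the average over the observations with $Y_i\in J_j$, of which there are $\gtrsim n$. For $g\in\mathcal H_k^K$, define
$$
\widehat z_j=\operatorname{avg}_j\widehat Q(Y_i)e^{tZ_i},\qquad (\widehat Ag)_j=\operatorname{avg}_j\widehat Q(Y_i)\sum_w\widehat\pi_w(Y_i)\widehat e_w(Y_i)g_w.
$$

For $y\in J_j$, the quantities $\widehat e_w(y)$ and $\widehat\pi_w(y)$ are within $C\eta+O(\rho)$ of $e_{jw}$ and $\pi_w^\circ(y_j)$, with $C$ independent of $\eta$. By statement 1 of Lemma C.1, the same type of bound holds for $\widehat Q(y)-Q_{kj}$, and hence for $\widehat A-A_k$ in operator norm. For small $\eta$ and large $n$, the operator $\widehat A$ is therefore bounded below by a constant.

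Since $\widehat Q(y)$ annihilates $\widehat e_w(y)\chi_w(y)_{<k}$, (8) and (10) give
$$
\widehat Q(y)F_y=\widehat Q(y)\sum_w\widehat\pi_w(y)\widehat e_w(y)(\psi_w)_{\ge k}+O(\rho^k).
$$
Here replacing $\pi_w$ by $\widehat\pi_w$ costs $O(\rho\cdot\rho^{k-1})$. Conditionally on the $Y_i$, the sampling error of $\widehat z$ is $O(n^{-1/2})=O(\rho^k)$. Thus $\widehat z=\widehat A\psi_{\ge k}+O(\rho^k)$, and the least squares solution
$$
\widehat g=\operatorname*{argmin}_{g\in\mathcal H_k^K}\|\widehat Ag-\widehat z\|
$$
satisfies $\|\widehat g_w-(\psi_w)_{\ge k}\|\lesssim\rho^k$. In particular, $\|\widehat g_w\|\lesssim\rho^{k-1}$.

Replace $\widehat\varphi_w$ by $\widehat\varphi_w(1+\widehat g_w)$. The new ratio is
$$
\frac{\psi_w}{1+\widehat g_w}=(\psi_w)_{<k}+\frac{(\psi_w)_{\ge k}-\widehat g_w-\{(\psi_w)_{<k}-1\}\widehat g_w}{1+\widehat g_w}.
$$
The last fraction lies in $\mathcal H_k$ and has norm $O(\rho^k)$. The updated estimate therefore has grade $k$. By induction we reach grade $k_*$.

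### C.4. Debiased labels

Construct $\Pi_w(y)$ as in Section 3, with $k=k_*$ and the final $\widehat\varphi$. For small $\eta$ and large $n$, statement 1 of Lemma C.1 gives $\|\Pi_w(y)\|\lesssim1$ on every $J_j$.

By (9) and (10), $\|\chi_v(y)_{\ge k_*}\|\lesssim\rho^{k_*}=n^{-1/2}$. Thus $e^{ta_v(y)}\varphi_v$ is within $O(n^{-1/2})$ of $V_v(y)$, and
$$
\Pi_w(y)[e^{ta_v(y)}\varphi_v]=1\{v=w\}\,e^{ta_v(y)}\varphi_v+O(n^{-1/2}).
$$
This is (3).

On the last part of the sample, average $1\{Y_i\in J_j\}\Pi_w(Y_i)e^{tZ_i}$. The result estimates $\mathrm E[1\{W=w,Y\in J_j\}e^{tZ}]$ in $\mathcal H$, with bias and standard deviation $O(n^{-1/2})$. Its first three Taylor coefficients therefore estimate
$$
\mathrm E[1\{W=w,Y\in J_j\}Z^l]/l!,\qquad l=0,1,2,
$$
at that rate. Since $\Pr(W=w,Y\in J_j)\ge|J_j|/M^2$, taking ratios gives the required means and variances. $\square$

## D. Proofs of Theorems 4.2 and 4.3

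### D.1. Proof of Theorem 4.2

By the sparse Varshamov–Gilbert bound, there is a set $\mathcal V$ of $(s-1)$-sparse unit vectors orthogonal to $\mathbf e_1$, with pairwise distances at least $c$ and $\log|\mathcal V|\ge cs\log(ep/s)$. Let $Y$ be uniform and $\pi_w=1/K$. For $\mathbf v\in\mathcal V$ and $\tau\le1$, set
$$
\mathbf m_1(y)=(1+y)(\mathbf e_1+\tau\mathbf v),\qquad \mathbf m_w(y)=w(1+y)\mathbf e_1\quad(w\ge2).
$$
Conditions (C1)–(C5) hold with $\mathbf u_*=\mathbf e_1$ and $I=[0,1]$.

Distinct models are at distance $\gtrsim\tau$ in the loss $\ell$. The Kullback–Leibler divergence between their labeled samples is at most $8n\tau^2$. Take $\tau$ to be a small multiple of $1\wedge\sqrt{s\log(ep/s)/n}$ and apply Fano's inequality, or Le Cam's inequality if $|\mathcal V|=2$. $\square$

### D.2. Proof of Theorem 4.3

Statement 2 implies statement 1 by Theorem 4.1, after enlarging $M$.

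If labels are observed, partition $[0,1]$ into equal slices of fixed width $h$ with $M\omega(h)\le\delta/4$. Sample moments estimate the matrices $\boldsymbol\Sigma_w$ and $\mathbf U_w$ of Appendix A.3 at the root-$n$ rate. The argument of Appendix A.4 then gives statement 1.

Now suppose statement 2 fails and the labels are not observed. There are $h_i\to0$ with $\omega(h_i)\ge h_i^{1/i}$. Along the sample sizes $n=\lfloor h_i^{-1/5}\rfloor$,
$$
\varrho:=\omega(n^{-5})=n^{-o(1)}.
$$
Fix $A>0$. A small constant $\vartheta>0$ and a large integer $k$ will be chosen in terms of $A$. Put
$$
\tau=5A/\sqrt n,\qquad b=\tau/(\vartheta+\tau).
$$
We will rotate the first subspace by about $\tau$ and hide the change in small oscillations of the second curve.

**The two priors.** Let $Y$ be uniform and the errors $N(0,\mathbf I_2)$. Under the two priors, respectively, take
$$
\mathbf m_1(y)=(y,\vartheta y),\ \ \pi_1=\tfrac12,\qquad\text{and}\qquad \mathbf m_1(y)=(y,(\vartheta+\tau)y),\ \ \pi_1=\tfrac{1-b}2.
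$$
Under both, $\mathbf m_2(y)=(2+2y+g(y),0)$ for a random function $g$.

Divide $[0,1]$ into $n^3$ equal bins. On each bin, $g$ is a trapezoid that vanishes at the endpoints, has ramps of width $n^{-5}$, and has height $j\varrho/k$. The indices $j\in\{0,\dots,k\}$ are independent across bins.

Put $z_j(y)=2+2y+j\varrho/k$, and define the Lagrange extrapolation weights
$$
L_j(y)=\prod_{i\ne j}\frac{y-z_i(y)}{z_j(y)-z_i(y)}.
$$
They sum to one. For fixed $k$, they and their derivatives are bounded by $n^{o(1)}$. Under the first prior, $j$ is uniform. Under the second,
$$
\Pr(j)=\frac{(k+1)^{-1}+bL_j(y_0)}{1+b},
$$
where $y_0$ is the left endpoint of the bin. These probabilities are positive for large $n$, because $b=O(n^{-1/2})$.

**Membership in $\Theta_\omega$.** Monotonicity and concavity of $\omega$ give
$$
|g(y)-g(y')|\le\varrho\,(1\wedge n^5|y-y'|)\le\omega(|y-y'|).
$$
Also $\omega(h)\ge h$, so the modulus condition holds.

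Take $\mathbf u_*=\mathbf e_1$ and $I=[0,1]$. The gap between the projected curves is $2+y+g(y)\ge2$. For large $n$, each of its linear pieces has absolute slope at least one. An interval $J$ with $|J|\ge4n^{-3}$ contains two bin endpoints at distance at least $|J|/2$. A shorter interval meets at most $15$ linear pieces. In both cases the oscillation of the gap is at least $|J|/15$. The remaining conditions are immediate.

**Indistinguishability.** With probability $1-O(1/n)$, the responses lie in distinct bins and avoid all ramps. Let $\phi_{\mathbf z}$ denote the $N(\mathbf z,\mathbf I_2)$ density. Given such responses and after averaging over the prior, the predictors are independent. Their densities under the two priors are
$$
p_0(\cdot\mid y)=\tfrac12\phi_{(y,\vartheta y)}+\tfrac12\sum_j\tfrac1{k+1}\phi_{(z_j(y),0)}
$$
and, up to total variation $n^{-3+o(1)}$ caused by replacing $y_0$ with $y$,
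$$
p_1(\cdot\mid y)=\tfrac{1-b}2\phi_{(y,(\vartheta+\tau)y)}+\tfrac12\sum_j\{\tfrac1{k+1}+bL_j(y)\}\phi_{(z_j(y),0)}.
$$
Their difference satisfies
$$
2(p_1-p_0)=\Big[(1-b)\phi_{(y,(\vartheta+\tau)y)}+b\phi_{(y,0)}-\phi_{(y,\vartheta y)}\Big]+b\Big[\sum_jL_j(y)\phi_{(z_j(y),0)}-\phi_{(y,0)}\Big].
$$

Let $\mathbf m=(y,\vartheta y)$ and $\|f\|_*^2=\int|f|^2/\phi_{\mathbf m}$. The map $\mathbf z\mapsto\phi_{\mathbf z}$ extends to an entire map from $\mathbb C^2$ into this Hilbert space, with $\|\phi_{\mathbf z}\|_*=\exp(\|\mathbf z-\mathbf m\|^2/2)$.

Since $(1-b)(\vartheta+\tau)=\vartheta$, the first bracket is the error of linear interpolation at $\vartheta$ from the nodes $0$ and $\vartheta+\tau$. Its norm is at most $C\vartheta\tau$.

The second bracket is a Lagrange remainder whose $k+1$ nodes all lie within distance $4$ of $y$. Cauchy's estimate on discs of radius $8$ bounds the $(k+1)$-st derivative by $C(k+1)!\,8^{-k-1}$. The bracket therefore has norm at most $C2^{-k}$.

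As $p_0\ge\phi_{\mathbf m}/2$, we obtain, uniformly in $y$ and with an absolute constant $C$,
$$
n\chi^2(p_1,p_0)\le CA^2\big(\vartheta^2+4^{-k}\vartheta^{-2}\big).
$$
Choose $\vartheta$ small and then $k$ large. For large $n$ in our sequence, the two prior-averaged sample laws are then at total variation distance at most $1/3$.

Each prior fixes the pair of subspaces, and the two pairs are at distance at least $\tau/2>2A/\sqrt n$. Le Cam's inequality gives $\sup_{\Theta_\omega}\Pr(\ell>A/\sqrt n)\ge1/3$ for every estimator. Since $A$ was arbitrary, statement 1 fails. $\square$

## E. Proofs of the Propositions

*Proof of Proposition 2.1.* Let $Y$ be uniform. Choose Lipschitz functions $\sigma_N:[0,1]\to[0,1]$ such that $(Y,\sigma_N(Y))$ converges in law to $(Y,B)$, where $B$ is a fair Bernoulli variable independent of $Y$. Square waves of increasing frequency, with ramps of vanishing total length, will do. Set
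$$
\nu_1(y)=y\{1+c\sigma_N(y)\},\qquad \nu_2(y)=y,\qquad \pi_2=1/N.
$$
Fix $c\in(0,1)$ small enough that the correlation requirement holds for all $N$.

As $N\to\infty$, the data law converges weakly, with bounded fourth moments, to the correctly specified mixPFC law with equal proportions and coefficients $\mathbf e_1$ and $(1+c)\mathbf e_1$. The working log-density is jointly continuous in the parameter and the data, and it is bounded in absolute value by $C(1+\|\mathbf x\|^2)$. The expected log-likelihood therefore converges uniformly on the compact parameter set.

By identifiability of finite normal mixtures, the limit is maximized only at that parameter and its relabeling. For a large fixed $N$, all population maximizers thus have both directions within angle $\eta/2$ of $\mathbf e_1$. The uniform law of large numbers completes the proof. $\square$

This example satisfies (C1)–(C5) for suitable constants, with $\mathbf u_*=\mathbf e_2$ and $I=[1/2,1]$. Algorithm 1 is therefore root-$n$ consistent for it.

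*Proof of Proposition 4.4.* Linear independence and (C1) bound $\|\boldsymbol\mu_w\|$ and $\|\boldsymbol\Gamma_w\|$. They also give $\mathcal M_w=\operatorname{span}(\boldsymbol\Gamma_w)$. Let $A$ be the union of the supports in (C4).

For each pair $w\ne v$, choose a column $\mathbf g$ of $\boldsymbol\Gamma_w-\boldsymbol\Gamma_v$ with $\|\mathbf g\|\ge c_*/\sqrt q$. We have $\mathbf g=\boldsymbol\Delta\mathbf b$ with $\mathbf b$ supported on $A$, so
$$
\|\mathbf g_A\|\ge\|\mathbf b\|/M\ge\|\mathbf g\|/(2M^3).
$$
The vectors $\mathbf g_A$ span a space of dimension at most $K^2$. With positive probability, a uniformly random unit vector in that space has absolute inner product $\gtrsim1$ with all of them. Let $\mathbf u_*$ be such a vector, or any coordinate vector if $K=1$.

Each projected gap now has the form $h_0+\mathbf h^T\mathbf f$, where $(h_0,\mathbf h)$ belongs to a fixed compact set on which $\mathbf h\ne0$. These functions are analytic and nonconstant. Their minimum oscillation over intervals of length $x$ is thus a positive continuous function $\kappa(x)$, which gives (b).

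Each gap has finitely many zeros. By compactness, there is a point at which all gaps exceed a fixed constant in absolute value. By equicontinuity, half that bound holds on an interval $I$ of fixed length, which gives (a).

Finally, $\|\boldsymbol\Gamma_w^T\mathbf b\|\ge c_*$ for every unit $\mathbf b\in\mathcal M_w$. The same compactness argument bounds $\operatorname{osc}_I\mathbf b^T\mathbf m_w$ from below, which gives (c). $\square$
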